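\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sm}{\mathbb S}
\newcommand{\T}{\mathcal T}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\bgap}{\overline{\mathrm{gap}}}
\newcommand{\cs}[1]{\langle #1\rangle}
\newcommand{\sketch}{\noindent\textbf{\emph{Proof Sketch:}} }
\allowdisplaybreaks

\title{The Price of a Safety Constraint:\\ Horizon-Free Sample Complexity of Constrained MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Systems that operate under safety limits often run for a very large number of steps. Without constraints, long episodes are known to cost essentially nothing: if the total reward is at most one, then for small $\epsilon$ an $\epsilon$-optimal policy can be learned from $\tilde O(SA/\epsilon^2)$ episodes, whatever the horizon $H$. We determine the corresponding quantity for Constrained Markov Decision Processes (CMDPs). With $S$ states, $A$ actions and any number $N\ge1$ of constraints, the minimax number of episodes for small $\epsilon$ is
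\[
\tilde\Theta\big(SA\min\{\sqrt S,\log H\}/\epsilon^2\big),
\]
where the hidden factors are polylogarithmic in $S,A,N,1/\epsilon$ and do not involve $H$. The horizon-free sample complexity of constrained RL is therefore $\tilde\Theta(S^{3/2}A/\epsilon^2)$. The first constraint costs a factor $\sqrt S$, and all further constraints together cost only logarithms. The upper bound rests on a non-asymptotic periodicity theorem for value iteration. The factor $\sqrt S$ disappears if every state has an action that incurs no cost.
\end{abstract}

\section{Introduction}

A controller for a power grid or a wireless network must optimize performance while keeping several expected costs below given limits. CMDPs are the standard model for this task \cite{altman}. When the dynamics are unknown, one wants to know how many additional samples the constraints require. HasanzadeZonuzy, Bura, Kalathil and Shakkottai \cite{source} studied this question for episodic CMDPs with a time-homogeneous kernel. Their bounds are logarithmic in the number of constraints, but quadratic in the number of states, whereas unconstrained bounds are linear. They also pointed out that no lower bound for CMDPs was available.

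We answer the question in the normalization used to study long horizons \cite{jiang}, in which the total reward and each total cost of an episode are at most one. In the worst case over the horizon, the exponent of $S$ is $3/2$.

\paragraph{Main Contributions:} Let $D=\min\{\sqrt S,\,1+\log H\}$.\vspace{0.05in}\\
(i) We give an online algorithm that finds an $\epsilon$-optimal, $\epsilon$-feasible policy from $\tilde O(SAD/\epsilon^2+S^2A/\epsilon^{3/2})$ episodes (Theorem \ref{thm:upper}). It needs no Slater condition, and its dependence on $N$ is polylogarithmic.\vspace{0.05in}\\
(ii) We prove that $\tilde\Omega(SAD/\epsilon^2)$ episodes are necessary, even with one constraint and a constant Slater margin (Theorem \ref{thm:lower}). So constrained learning is polynomially harder than unconstrained learning, even when small violations are allowed. The same rates hold for unconstrained MDPs with rewards of both signs.\vspace{0.05in}\\
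(iii) We show that value iteration has bounded variation along a period $q\le S^{\sqrt{2S}}$, with a bound that depends neither on $H$ nor on the transition probabilities (Theorem \ref{thm:period}). The factor $\sqrt S$ is, up to logarithms, $\log q$.\vspace{0.05in}

The two sample bounds match up to logarithms when $\epsilon\lesssim(D/S)^2$, which for long horizons means $\epsilon\lesssim1/S$. We do not know whether the second term of the upper bound is needed for larger $\epsilon$.

\paragraph{Related Work:}
Early finite-sample analyses of CMDPs learn every transition row in full \cite{source,efroni}. For one constraint, the unconstrained rate was later obtained with a generative model \cite{vaswani} and online \cite{liu}. For several constraints, \cite{yu,miryoosefi} pay a factor $\min\{N,S\}$. The conclusion of \cite{vaswani,liu} is that CMDPs are as easy as MDPs once small violations are permitted. Their bounds treat logarithms of the horizon as negligible, so they do not conflict with ours.

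A separate line of work concerns the horizon in unconstrained MDPs. Following \cite{jiang}, the dependence on $H$ was made logarithmic \cite{wang,mvp} and then removed \cite{lwy,zjd,liyang}. Zhou et al.\ \cite{zhou} obtain $\tilde O(SA/\epsilon^2+S^8A^3/\epsilon)$ episodes, and Chen \cite{chen} shows that some slowly growing factor over the bandit rate is unavoidable in the regret. As \cite{zhou} explains, a direct union bound over the value functions costs a factor $\min\{\log H,S\}$. They avoid it because, for nonnegative rewards, the value is monotone in the remaining time. The Lagrangian of a CMDP has both signs, and monotonicity fails. We know of no earlier horizon-free bound stated for CMDPs.

Asymptotic periodicity of value iteration is classical \cite{schweitzer,akian}, but learning requires a bound that is uniform in the kernel. Our proof of that bound uses the independent coupling from renewal theory \cite{pitman}.

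The algorithm combines several known ideas. It uses Hedge against best responses \cite{freund}, with dual updates from single episodes as in \cite{miryoosefi}. It also uses variance reduction \cite{sidford}, reference points at geometric distances \cite{carmon}, and corrections of the reward for model error \cite{litsuchiya}. The exploration routine draws on R-max \cite{rmax}, on $1/n$ bonuses \cite{menard}, on randomized horizons \cite{carr}, and on the count-ratio and truncation arguments of \cite{zjd,zhou}. The lower bound combines prime cycles from unary automata \cite{chrobak} with moment matching \cite{lepski,cailow}. The construction of \cite{chen} also stores information in the remaining time, by a different mechanism.

\section{Notation and Problem Formulation}

\paragraph{Notation and Setup:} A CMDP has a set $\mathcal S$ of $S$ states, $A$ actions, an initial state $s_0$ and a horizon $H$. A pair $x=(s,a)$ has next-state law $P_x$, reward $r(x)$ and costs $c_1(x),\dots,c_N(x)$, none of which depend on time. Policies may be randomized and history dependent. Let $V^\pi$ and $C_i^\pi$ be the expected sums of $r$ and $c_i$ over the times $0,\dots,H-1$. The problem is
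\begin{equation}\label{eq:cmdp}
V^*=\max_\pi V^\pi\quad\text{s.t.}\quad C_i^\pi\le\bar C_i,\qquad i=1,\dots,N.
\end{equation}
Call a real function $g$ on pairs \emph{bounded for a kernel $Q$} if $\sum_t|g(x_t)|\le1$ along every trajectory of at most $H$ steps that is possible under $Q$, from any state.

\begin{assumption}\label{a:bounded}
The functions $r,c_1,\dots,c_N$ are nonnegative and bounded for $P$, and $\bar C_i\in[0,1]$.
\end{assumption}
\begin{assumption}\label{a:feasible}
Problem \eqref{eq:cmdp} is feasible.
\end{assumption}

The model of \cite{source} satisfies Assumption \ref{a:bounded} after division by $H$. The assumption also covers sparse signals, such as the probability of reaching a goal or a failure state. By adding one state if necessary, we assume that there is a known absorbing state $\dagger$ with zero reward and costs.

For a law $\nu$, we write $\nu f$ and $\Var_\nu f$ for the mean and variance of $f$. Norms of functions on $\mathcal S$ are sup norms. \emph{Value iteration} for $(Q,g)$ is
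\[
V_h=0\ \ (h\le0),\qquad V_h=\T V_{h-1}\ \ (h\ge1),\qquad (\T f)(s)=\max_a\,[g(s,a)+Q_{s,a}f].
\]
Thus $h$ counts the remaining steps. We put $\gap_h(x)=V_h(s)-g(x)-Q_xV_{h-1}\ge0$. For $\lambda\in\mathbb R_+^{N+1}$, the Lagrangian reward is $g_\lambda=\lambda(0)r-\sum_{i\ge1}\lambda(i)c_i$.

\paragraph{Constrained-RL Problem:} The learner knows everything except $P$. It runs episodes from $s_0$ and then outputs a policy.

\begin{definition}
A policy $\pi$ is an \emph{$\epsilon$-solution} if $V^\pi\ge V^*-\epsilon$ and $C_i^\pi\le\bar C_i+\epsilon$ for all $i$. The sample complexity of an algorithm is the number of episodes it needs to output an $\epsilon$-solution with probability at least $1-\delta$.
\end{definition}

The symbol $\lesssim$ hides universal constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide fixed powers of $\log(2SA(N+1)/(\epsilon\delta))$. They never hide a dependence on $H$.

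\section{Sample Complexity Result of Online Learning}

Our algorithm, Multilevel-CRL, has two parts. The routine Explore builds a model without looking at rewards or costs. The routine Game tests a target value $v$ and calls Explore whenever it needs fresh data.

In Explore, a pair is \emph{open} or \emph{closed}. For an open pair, $n(x)=0$ and $\widehat P_x$ is the point mass at $\dagger$. For a closed pair, $n(x)$ is the largest power of two not exceeding its number of recorded samples, and $\widehat P_x$ is the empirical law of the first $n(x)$ of them. The uncertainty of $x$ is
\[
\kappa(x)=\min\{2,\,6S\iota/n(x)\},
\]
where $\iota$ is a logarithmic factor fixed below. At $\dagger$ we always use the true rows and $\kappa=0$. In place of the true time, the routine uses a clock $j\in\{0,\dots,J\}$ that ticks down with probability $p$ at each step. It plans with $Z_0=0$ and
\begin{equation}\label{eq:Z}
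Z_j(s)=\min\Big\{1,\ \max_a\big[13\kappa(s,a)+\widehat P_{s,a}\big((1-p)Z_j+pZ_{j-1}\big)\big]\Big\}.
\end{equation}
Given $Z_{j-1}$, the right side is a monotone contraction in $Z_j$, so the solution is unique.

\begin{algorithm}
\caption{Explore$(k)$}
\begin{algorithmic}[1]
\STATE Let $\zeta=1/(4Sk)$. If $H\le2k/\zeta^2$, set $J=H$ and $p=1$. Otherwise set $J=k/\zeta^2$ and $p=J/((1-\zeta)H)$.
\STATE Make every pair outside $\dagger$ open, with debt $0$ and no samples.
\FOR{each of $k$ episodes}
\STATE Compute $\widehat P$, $\kappa$ and $Z$. Start a run at $(s,j)=(s_0,J)$.
\REPEAT
\STATE Play a maximizing pair $x$ in \eqref{eq:Z} and record the next state $s'$.
\STATE Set $s\leftarrow s'$. With probability $p$, set $j\leftarrow j-1$.
\STATE If $x$ is open, add $1-Z_j(s)$ to its debt, and close $x$ if the debt is at least $1$.
\UNTIL{$j=0$, or $n(x)$ has changed, or the episode is over.}
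\STATE Discard the rest of the episode.
\ENDFOR
\STATE Output the final $\widehat P$ and $\kappa$.
\end{algorithmic}
\end{algorithm}

Game uses the parameters
\begin{gather*}
\iota=b_1\log\frac{2SA(N+1)}{\epsilon\delta},\qquad \eta=\frac\epsilon5,\qquad \alpha=\frac{b_2\,\eta}{\log^2(4S)},\qquad \theta=\max\Big\{\frac DS,\sqrt\alpha\Big\},\\
L=\lceil\log_4(1/\theta)\rceil,\qquad k_l=\big\lceil b_3\,4^{-l}\theta S^2A\iota^2/\alpha^2\big\rceil\quad(0\le l\le L).
\end{gather*}
Here $b_3\ge4$ is the constant in Lemma \ref{lem:explore}, $b_2$ is a small universal constant, and $b_1$ is a large universal constant chosen last. Let $T$ be the least power of two with $\eta^2T\ge2\iota$.

Game first learns a pilot model $\bar P$. Let $\bar V_h(\mu)$ denote value iteration for $(\bar P,g_\mu)$. Game keeps anchors $\mu^0,\dots,\mu^L$ at geometrically decreasing distances from the current multiplier $\lambda$, and a model $\widehat P^l$ for each anchor. With $\mu^{-1}=0$ and $X_h^l=\bar V_h(\mu^l)-\bar V_h(\mu^{l-1})$, it computes $\tilde V_0=0$ and
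\begin{equation}\label{eq:plan}
\begin{aligned}
\tilde Q_h(x)&=g_\lambda(x)+\bar P_x\tilde V_{h-1}+\sum_{l=0}^L(\widehat P^l_x-\bar P_x)X^l_{h-1},\\
\tilde V_h(s)&=\max_a\tilde Q_h(s,a),\ \text{clipped to }[-2,1].
\end{aligned}
\end{equation}

\begin{algorithm}
\caption{Game$(v)$}
\begin{algorithmic}[1]
\STATE Set $\bar P=\text{Explore}(k_0)$. Let $\lambda_0$ be uniform on $\{0,\dots,N\}$.
\FOR{$t=0,\dots,T-1$}
\STATE Let $l$ be the least level with $\|\lambda_t-\mu^l\|_1>2^{1-l}$. At $t=0$, let $l=0$.
\STATE If $l$ exists, set $\mu^{l'}=\lambda_t$ and $\widehat P^{l'}=\text{Explore}(k_{l'})$ for $l'=l,\dots,L$.
\STATE Let $\pi_t$ be greedy for $\tilde Q$ in \eqref{eq:plan} with $\lambda=\lambda_t$, and run it for one episode.
\STATE Set $\hat u_t(0)=(\text{total reward})-v$ and $\hat u_t(i)=\bar C_i-(\text{total cost }i)$.
\STATE Set $\lambda_{t+1}(i)\propto\lambda_t(i)e^{-\eta\hat u_t(i)}$.
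\ENDFOR
\STATE Accept if $\min_i\frac1T\sum_t\hat u_t(i)\ge-3\eta$. Output the uniform mixture of the $\pi_t$.
\end{algorithmic}
\end{algorithm}

Multilevel-CRL runs Game$(0)$ and then bisects the interval $[0,1]$. An accepted midpoint becomes the lower end, and a rejected one becomes the upper end. When the length is at most $\eta$, it returns the mixture found at the lower end. A call to Game is restarted if it would exceed twice the bound of Lemma \ref{lem:move}. The algorithm gives up after $\lceil\iota\rceil$ unsuccessful attempts at one call.

\subsection{PAC Analysis of Multilevel-CRL}

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{a:bounded} and \ref{a:feasible}, for all $\epsilon,\delta\in(0,1)$, Multilevel-CRL returns an $\epsilon$-solution with probability at least $1-\delta$. The number of episodes it uses is at most
\[
\tilde O\Big(\frac{SA\min\{\sqrt S,\,1+\log H\}}{\epsilon^2}+\frac{S^2A}{\epsilon^{3/2}}\Big).
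\]
In particular, for $\epsilon\le1/S$ it uses $\tilde O(S^{3/2}A/\epsilon^2)$ episodes, for every $H$.
\end{theorem}

\begin{corollary}\label{cor:free}
Suppose in addition that (a) every state has an action at which all costs vanish, or (b) all rewards and costs are at most $1/H$. Then the algorithm may be run with $D=1$, and it uses $\tilde O(SA/\epsilon^2+S^2A/\epsilon^{3/2})$ episodes.
\end{corollary}

The proof has to overcome three difficulties. Each row must be accurate for $H$ value functions, and these may oscillate. Visit counts range over $\log H$ scales. Finally, the multipliers depend on the data, and covering them would cost a factor $N$. The following theorem addresses the first difficulty.

\begin{theorem}[Periodicity of value iteration]\label{thm:period}
For every kernel $Q$ on $S$ states and every $H$, there is an integer $1\le q\le S^{\sqrt{2S}}$ such that, for every $g$ bounded for $Q$,
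\[
\sum_{h=1}^H\|V_h-V_{h-q}\|\lesssim qS^8.
\]
\end{theorem}

\sketch Suppose some policy uses the transition $s\to s'$ for a noticeable fraction of $n$ steps. A coupling then bounds $\sum_{h\le n}|V_h(s)-V_{h-1}(s')|$. Adding these bounds around a cycle gives near-periodicity on that cycle. One family of disjoint cycles serves all time scales, and $q$ is the least common multiple of their lengths. A recursion over dyadic scales extends the bound to all states. \hfill$\Box$

\begin{lemma}\label{lem:compress}
Let $g$ be bounded for $Q$, and suppose $\sum_{h=1}^H\|V_h-V_{h-q}\|\le\Gamma$ with $\Gamma\ge1$. Then there are functions $W_0,\dots,W_H:\mathcal S\to[-1,1]$, at most $q(1+24S^2\Gamma^2)$ of them distinct, such that under $Q$ every policy satisfies
\[
\E\sum_{t<H}\Var_{Q_{x_t}}(V_{H-t-1}-W_{H-t-1})\le S^{-2}.
\]
\end{lemma}

\sketch Cut time into intervals of small variation, and extend the last period of each interval periodically over it. \hfill$\Box$\medskip

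For a kernel $Q$, a deterministic Markov policy $\pi$ and charges $\rho_h(x)\ge0$, define the \emph{capped sum} by
\[
\cs{\rho}_0=0,\qquad \cs{\rho}_h(s)=\min\{1,\ \rho_h(x)+Q_x\cs{\rho}_{h-1}\},\qquad x=(s,\pi_h(s)).
\]
We write $\cs\rho^{Q,\pi}=\cs\rho_H(s_0)$. Let $\mathsf H^2(\nu,\nu')=\sum_y(\sqrt{\nu(y)}-\sqrt{\nu'(y)})^2$.

\begin{lemma}\label{lem:explore}
Let $\iota\ge\log(4SAk)$ and $\theta\in[1/S,1]$. Let $\mathcal F$ be a set of functions $\mathcal S\to[-2,2]$, fixed before the call, with $\log|\mathcal F|\le\theta S\iota$. With probability $1-O(S^2A\iota e^{-\iota})$, the output of Explore$(k)$ satisfies:
\begin{enumerate}
\item[(i)] $\mathsf H^2(P_x,\widehat P_x)\le\kappa(x)$ for all $x$;
\item[(ii)] $|(\widehat P_x-P_x)f|\le\sqrt{\theta\kappa(x)\Var_{P_x}f}+2\kappa(x)$ for all $x$ and $f\in\mathcal F$;
\item[(iii)] $\cs\kappa^{P,\pi}\le b_3S^2A\iota^2/k$ for all deterministic Markov $\pi$, where $b_3$ is universal.
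\end{enumerate}
\end{lemma}

\sketch By optimism, the expected debt from one play of $x$ is at most a constant times the least probability of failing to return to $x$. So $x$ closes only when its count is within a polynomial factor of the largest count it can reach. Only $O(\iota)$ doublings remain after that. \hfill$\Box$

\begin{lemma}\label{lem:oracle}
With probability $1-O(T(L+1)S^2A\iota e^{-\iota})$, in every round of Game the policy $\pi_t$ is $\eta$-optimal from $s_0$ for the reward $g_{\lambda_t}$ under $P$.
\end{lemma}

\sketch The functions $X^l$ are fixed before $\widehat P^l$ is drawn. By Lemma \ref{lem:compress}, they effectively number $e^{\tilde O(D)}$. Along near-optimal policies their total variance is about $4^{-l}$, which matches the sample size $k_l$. \hfill$\Box$

\begin{lemma}\label{lem:move}
The expected number of episodes used by Game is $O(\iota^5k_0)$.
\end{lemma}

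\sketch Refreshing level $l$ costs $O(4^{-l}k_0)$ episodes and happens only after $\lambda_t$ has moved by $2^{-l}$. The multipliers follow mirror descent on a fixed convex function, so their total squared movement is polylogarithmic. \hfill$\Box$\medskip

\noindent\textbf{\emph{Proof Sketch of Theorem \ref{thm:upper}:}} Lemma \ref{lem:oracle} and the regret bound of Hedge show that every $v\le V^*$ is accepted. An accepted mixture is nearly feasible and has value nearly $v$. Lemma \ref{lem:move} bounds the number of episodes. \hfill$\Box$

\section{Sample Complexity Lower Bound}\label{sec:lower}

The hard instances have one constraint, with $\bar C_1=1/4$. From $s_0$ the process moves to one of $m$ context states, chosen uniformly. There are also $d$ cycles, whose lengths are the first $d$ primes $p_1,\dots,p_d$.

In context $j$, action $0$ waits. An action $a\ge1$ moves to a uniformly chosen cycle $i$. It enters at position $0$ with probability $(1+\beta z_{j,a,i})/2$ and at position $1$ otherwise. The numbers $z_{j,a,i}\in[-1,1]$ are the only unknowns.

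On a cycle, the position advances by one at each step. The one exception is that at position $0$ the agent may \emph{cash}. Cashing pays reward $1$ and leads to a penalty state. There every action costs $1$ and leads to $\dagger$. All other rewards and costs vanish. Assumption \ref{a:bounded} holds, and waiting forever satisfies the constraint with margin $1/4$.

\subsection{PAC Analysis of the Hard Instances}

\begin{theorem}\label{thm:lower}
There is a universal $b>0$ with the following property. Let $S\ge16$, $A\ge3$, $H\ge8$ and $0<\epsilon\le b/\log^2S$. Suppose an algorithm uses at most $K$ episodes and returns an $\epsilon$-solution with probability at least $3/4$ on every instance of the above form. Then
\[
K\ \ge\ \frac{b\,SA\min\{\sqrt S,\,1+\log H\}}{\epsilon^2\log^6(SA)}.
\]
\end{theorem}

\begin{corollary}\label{cor:signed}
The bounds of Theorems \ref{thm:upper} and \ref{thm:lower} also hold for finding an $\epsilon$-optimal policy in an unconstrained MDP whose reward is bounded for $P$ but may take both signs.
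\end{corollary}

\noindent\textbf{\emph{Proof Sketch of Theorem \ref{thm:lower}:}} Cashing is free only at the last step. By the Chinese remainder theorem, the waiting time selects, separately for each cycle, which of its two entry positions is in phase. The value of an action is therefore determined by $\sum_i|z_{j,a,i}|$. Comparing such $\ell_1$ norms takes about $d/\epsilon^2$ samples per action, while the cycles occupy only about $d^2$ states. \hfill$\Box$

\section{Conclusion}

For small $\epsilon$, the horizon-free sample complexity of CMDPs is $\tilde\Theta(S^{3/2}A/\epsilon^2)$, against $\tilde\Theta(SA/\epsilon^2)$ without constraints. The difference comes from periodic behavior, which a policy can exploit once rewards and costs compete. The full factor $\sqrt S$ appears only for horizons exponential in $\sqrt S$, and a cost-free action in every state removes it. It remains open whether the term $S^2A/\epsilon^{3/2}$ can be dropped.

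\section{Broader Impact}

Our guarantees concern the expected costs of the returned policy. They do not make the exploratory episodes safe. The hard instances also illustrate a modeling hazard: an optimal policy may meet a finite-horizon constraint by timing the harm to fall just after the episode ends.

\section{Technical Appendix}

\subsection{Elementary Tools}

\paragraph{Change of measure.} Suppose $\mathsf H^2(\nu,\nu')\le\kappa$ and $f$ takes values in an interval of length $w$. We have
\[
\nu-\nu'=2\sqrt{\nu'}(\sqrt\nu-\sqrt{\nu'})+(\sqrt\nu-\sqrt{\nu'})^2,\qquad \nu\le2\nu'+2(\sqrt\nu-\sqrt{\nu'})^2.
\]
Center $f$ under $\nu'$ and apply Cauchy--Schwarz. For $0<a\le1/w$ this gives
\begin{align}
|(\nu-\nu')f|&\le2\sqrt{\kappa\Var_{\nu'}f}+\kappa w\le a\Var_{\nu'}f+2\kappa/a,\label{eq:hel}\\
\Var_\nu f&\le2\Var_{\nu'}f+2\kappa w^2.\label{eq:helvar}
\end{align}
Let $\psi(y)=(2y+y^2)/3$. It is convex, fixes $0$ and $1$, and has slope in $[2/3,4/3]$ on $[0,1]$. Moreover $\nu'\psi(f)=\psi(\nu'f)+\frac13\Var_{\nu'}f$. So for $0\le f\le1$ and $\rho\ge0$, inequality \eqref{eq:hel} with $a=1/4$ yields
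\begin{equation}\label{eq:psi}
\psi(\min\{1,\rho+\nu f\})\le\min\{1,\ \tfrac43\rho+11\kappa+\nu'\psi(f)\}.
\end{equation}

\paragraph{Stopped sums.} Given a kernel $Q$, a policy and a stopping time $\sigma\le H$, write $\Sm[\rho]=\E\sum_{t<\sigma}\rho_{H-t}(x_t)$. Inside $\Sm$, a kernel or a variance applied to a sequence $f=(f_h)$ acts on $f_{h-1}$ at the current pair, and a bare $f$ means $f_h(s)$. If all $f_h$ take values in $[y-w,y]$, then
\begin{equation}\label{eq:var}
\Sm[\Var_Qf]\le w^2+2w\,\Sm[(Qf-f)_+].
\end{equation}
Indeed, $\Var_Qf=Q(y-f)^2-(y-Qf)^2\le Q(y-f)^2-(y-f)^2+2w(Qf-f)_+$, and the first two terms telescope.

\paragraph{Capped sums.} By induction, $\cs\rho$ is monotone and subadditive in $\rho$, and $\cs{a\rho}\le a\cs\rho$ for $a\ge1$. Its recursion is that of optimal stopping at price $1$, so
\begin{equation}\label{eq:stop}
\cs\rho^{Q,\pi}=\min_\sigma\big(\Sm[\rho]+\PP(\sigma<H)\big).
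\end{equation}
Suppose $\mathsf H^2(Q_x,Q'_x)\le\kappa(x)$ for all $x$. Induction with \eqref{eq:psi} gives $\psi(\cs\rho^{Q,\pi})\le\cs{\frac43\rho+11\kappa}^{Q',\pi}$. Hence
\begin{equation}\label{eq:transfer}
\cs\rho^{Q,\pi}\le2\cs\rho^{Q',\pi}+17\cs\kappa^{Q',\pi}.
\end{equation}

\subsection{Detailed Proofs for the Periodicity of Value Iteration}

\begin{proof}[Proof of Theorem \ref{thm:period}]
Note that $\|V_h\|\le1$ for $h\le H$. Let $\varphi=1/(16S^3)$. Call $(s,s')$ \emph{frequent at scale $M$} if, for some policy and starting state, the expected number of $t\le M-2$ with $(s_t,s_{t+1})=(s,s')$ is at least $\varphi M$. For $n\le H$, let $G_n$ be the directed graph of the transitions that are frequent at some scale $M\in[n/2,H]$. These graphs decrease with $n$ and do not depend on $g$.

\emph{Step 1: one edge.} We claim that every edge $(s,s')$ of $G_n$ satisfies
\begin{equation}\label{eq:edge}
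\sum_{h\le n}|V_h(s)-V_{h-1}(s')|\le B:=26/\varphi^2.
\end{equation}
Take a scale $M$, a policy and a starting state that witness the edge. Draw $t$ uniformly from $\{0,\dots,M-1\}$, and let $F$ be the law of $(s_t,s_{(t+1)\bmod M})$. Both marginals of $F$ equal the same law $\omega$. So $\mathsf K(y,y')=F(y,y')/\omega(y)$ is a Markov kernel on the support of $\omega$, with stationary law $\omega$. Also $\omega(s)\ge F(s,s')\ge\varphi$.

Put $e_h=V_h-\mathsf KV_{h-1}$, which vanishes for $h\le0$. Average the Bellman inequality $V_h(s_t)\ge g(x_t)+Q_{x_t}V_{h-1}$ conditionally on $s_t=y$. This gives
\[
e_h(y)\ge-\chi(y),\qquad \chi(y)=\E\big[\,|g(x_t)|+2\cdot\mathbf 1\{t=M-1\}\ \big|\ s_t=y\big].
\]
Boundedness of $g$ gives $\omega\chi\le3/M$. By stationarity, $\sum_{h\le n}\omega e_h=\omega V_n\le1$. Since $|e_h|\le e_h+2\chi$, the function $\bar e=\sum_{h\le n}|e_h|$ satisfies $\omega\bar e\le1+6n/M\le13$.

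Let $Y,Y'$ be independent $\mathsf K$-chains started at $s$, and let $\tau\ge1$ be their first simultaneous return to $s$. The product chain has stationary law $\omega\otimes\omega$. By Kac's cycle formula, $\tau$ is finite and
\[
\E\sum_{i<\tau}\big(\bar e(Y_i)+\bar e(Y'_i)\big)\le\frac{2\,\omega\bar e}{\omega(s)^2}.
\]
Since $V_h=\sum_{i\ge0}\mathsf K^ie_{h-i}$, we have
\[
V_h(s)-V_{h-1}(s')=\E\Big[\sum_{i\ge0}e_{h-i}(Y'_i)-\sum_{i\ge1}e_{h-i}(Y_i)\ \Big|\ Y_1=s'\Big].
\]
The terms with $i\ge\tau$ cancel by the strong Markov property. Take absolute values and sum over $h\le n$. The result is at most $26/(\mathsf K(s,s')\omega(s)^2)\le26/\varphi^2$, which proves \eqref{eq:edge}.

\emph{Step 2: the period.} Start with an empty family of cycles. For $n=H,H-1,\dots,1$, extend it to a maximal family of vertex-disjoint simple cycles of $G_n$. Let $q$ be the least common multiple of the lengths in the final family, with $q=1$ if it is empty. The lengths sum to at most $S$, so at most $\sqrt{2S}$ of them are distinct. Thus $q\le S^{\sqrt{2S}}$.

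Let $\mathcal R_n$ be the set of states from which $G_n$ has a walk of length $S$. Such a walk from $s$ contains a cycle. By maximality, it meets a chosen cycle that lies in $G_n$, say at the vertex $o$ after $j\le S$ steps. So $G_n$ has walks from $s$ to $o$ of lengths $j$ and $j+q$. Applying \eqref{eq:edge} along them compares both $V_{h-q}(s)$ and $V_h(s)$ with $V_{h-q-j}(o)$. Hence
\begin{equation}\label{eq:rec}
\sum_{h\le n}|V_h(s)-V_{h-q}(s)|\le(2S+q)B\qquad(s\in\mathcal R_n).
\end{equation}

\emph{Step 3: all states.} Let $\delta_h=\|V_h-V_{h-q}\|$. It is nonincreasing for $h\ge q$, because $\T$ is nonexpansive. Let $n_0$ be the least power of two with $n_0\ge32Sq$. Fix a power of two $n\in[n_0,H]$, put $M=n/2$, and choose a state $s$ attaining $\delta_n$. From $s$, follow a policy that attains the larger of $V_n(s)$ and $V_{n-q}(s)$. The Bellman equality for that value and the Bellman inequality for the other give
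\[
\delta_n\le\E|V_{n-t}(s_t)-V_{n-t-q}(s_t)|\qquad(0\le t<M).
\]
In expectation, at most $S^2\varphi M$ of the first $M-1$ transitions lie outside $G_n$. If $t<M-S$ and $s_t\notin\mathcal R_n$, then one of the next $S$ transitions is of this kind. So the expected number of $t<M$ with $s_t\notin\mathcal R_n$ is at most $S^3\varphi M+S\le M/8$. Summing the last display over $t$, we obtain
\[
n\delta_n\le2a_n+\tfrac14\cdot\tfrac n2\,\delta_{n/2},\qquad a_n=\sum_{s\in\mathcal R_n}\ \sum_{n/2<h\le n}|V_h(s)-V_{h-q}(s)|.
\]
For each $s$, apply \eqref{eq:rec} at the largest dyadic $n$ with $s\in\mathcal R_n$. This gives $\sum_na_n\le S(2S+q)B$. Summing over dyadic $n$ therefore yields $\sum_nn\delta_n\lesssim S(2S+q)B+n_0$. Finally, $\sum_{h\le H}\delta_h\le2n_0+\sum_nn\delta_n\lesssim qS^8$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compress}]
Let $\gamma=1/(24S^2\Gamma)$ and $\delta_h=\|V_h-V_{h-q}\|$. Split $\{0,\dots,H\}$ greedily into intervals on which the sum of $\delta_h$, omitting the first element, is at most $\gamma$. There are at most $1+\Gamma/\gamma$ intervals. If $h$ lies in the interval with right end $u$, put $W_h=V_{h'}$, where $h'$ is the largest integer with $h'\le u$ and $h'\equiv h\pmod q$. This gives the stated count, and $\|W_h-V_h\|\le\gamma$.

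Let $\xi_h=\|W_h-\T W_{h-1}\|$. Always $\xi_h\le2\gamma$. Suppose $h-1$ and $h$ lie in the same interval. Then $\xi_h=0$ unless $h-1\equiv u\pmod q$. In that case $h-1+q\le u$ and
\[
\xi_h=\|\T V_{u-q}-\T V_u\|\le\delta_u\le\delta_{h-1+q}.
\]
Thus $\sum_h\xi_h\le\Gamma+2\gamma\cdot\Gamma/\gamma=3\Gamma$. The sequence $f=W-V$ satisfies $Qf-f\le\xi+\gap$, and $\Sm[\gap]\le2$ for every policy. By \eqref{eq:var}, $\Sm[\Var_Qf]\le4\gamma^2+4\gamma(3\Gamma+2)\le S^{-2}$.
\end{proof}

\subsection{Detailed Proof for the Exploration Routine}

\begin{proof}[Proof of Lemma \ref{lem:explore}]
Regard the recorded samples of each pair as an initial segment of an i.i.d.\ sequence drawn in advance. Call a run \emph{valid} if (i) holds at its start. Validity is determined by the past. For the current $\kappa$, define $Z^*_0=0$ and
\[
Z^*_j(s)=\min\Big\{1,\ \max_a\big[\kappa(s,a)+P_{s,a}\big((1-p)Z^*_j+pZ^*_{j-1}\big)\big]\Big\}.
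\]
In a valid run, \eqref{eq:psi} and convexity show that $\psi(Z^*)$ is a subsolution of \eqref{eq:Z}. Iterating the monotone contraction, for $j=1,2,\dots$ in turn, gives
\begin{equation}\label{eq:opt}
Z\ge\psi(Z^*).
\end{equation}

\emph{Step 1: the counts lie in a short window.} Let $u_s(y)$ be the largest probability, starting from $y$, of being at $s$ before any tick. That is, $u_s(s)=1$ and $u_s(y)=(1-p)\max_aP_{y,a}u_s$ for $y\ne s$. For $x=(s,a)$, define the deterministic number $U(x)$ by
\[
1/U(x)=1-(1-p)P_xu_s.
\]
Each play of $x$ is followed by another one before the next tick with probability at most $1-1/U(x)$. There are at most $kJ$ periods between ticks. So the expected number of recorded plays is at most $kJU(x)$. With probability $1-e^{-\iota}$, the number is at most $kJU(x)e^\iota$.

While $x$ is open, $Z^*_j(s)=1$ for all $j\ge1$, and hence $Z^*_j\ge u_s$. By \eqref{eq:opt}, a play of $x$ in a valid run adds to the debt, in conditional expectation, at most
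\[
p+\tfrac43(1-p)P_x(1-u_s)\le\frac4{3U(x)}.
\]
By Markov's inequality, the probability that $x$ closes within $e^{-\iota}U(x)$ plays, all of them in valid runs, is at most $\frac43e^{-\iota}$.

Let $\mathcal N_x$ be the set of powers of two in $[e^{-\iota}U(x)/2,\ kJU(x)e^\iota]$. Since $J\le32S^2k^3$, we have $|\mathcal N_x|\lesssim\iota$. Outside the events above, as long as all runs have been valid, every closed pair has $n(x)\in\mathcal N_x$.

\emph{Step 2: concentration.} For each $x$ and $n\in\mathcal N_x$, apply Bernstein's inequality to the first $n$ samples. Except with probability $2Se^{-\iota}$,
\[
|\widehat P_x(y)-P_x(y)|\le\sqrt{2P_x(y)\iota/n}+\iota/n\quad\text{for all }y.
\]
Use $(\sqrt a-\sqrt{a'})^2\le\min\{|a-a'|,(a-a')^2/a\}$, and treat the cases $P_x(y)<\iota/n$ and $P_x(y)\ge\iota/n$ separately. This gives $\mathsf H^2\le6S\iota/n$. Always $\mathsf H^2\le2$. So the first run is valid, and by induction with Step 1 all runs are valid and (i) holds at the end.

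Apply Bernstein's inequality also to each $f\in\mathcal F$, at confidence level $\iota+\log|\mathcal F|\le2\theta S\iota$. This proves (ii) when $\kappa(x)<2$, and (ii) is trivial when $\kappa(x)=2$. The total failure probability so far is $O(S^2A\iota e^{-\iota})$.

\emph{Step 3: the optimistic values have a small sum.} In a valid run, charge $\min\{1,29\kappa(x)\}$ for each play of a closed pair. Charge $1-\psi(Z_{j'}(s'))$ for a play of an open pair that leads to $(s',j')$. By \eqref{eq:psi} and convexity, $\psi(Z_j(s))$ plus the accumulated charge is a submartingale. Let $\Lambda$ be the total charge of the run, plus $1$ if the run ends because some $n(x)$ changes. Stop the submartingale when the run ends or the charge reaches $1$. Each step is charged at most $1$, so
\begin{equation}\label{eq:run}
\psi(Z_J(s_0))\le3\,\E[\min\{1,\Lambda\}\mid\text{past}]+\PP(\tau_J>H),
\end{equation}
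where $\tau_j$ is the number of steps needed for $j$ ticks. If $p=1$, then $\tau_J=H$. Otherwise $\tau_J$ has mean $(1-\zeta)H$ and variance at most $H^2/J$. In both cases, by Chebyshev's inequality,
\begin{equation}\label{eq:clock}
\PP\big((1-2\zeta)H\le\tau_J\le H\big)\ge1-1/k.
\end{equation}

A closed pair is played at most $n$ times while $n(x)=n$, and $n(x)$ takes $O(\iota)$ values. The charges of an open pair are at most $\frac43$ times its final debt, which is at most $2$. So the sum of $\Lambda$ over all runs is $O(S^2A\iota^2)$.

For adapted variables $\Lambda'_i\in[0,1]$, the process $\exp\sum_i(\frac12\E[\Lambda'_i\mid\text{past}]-\Lambda'_i)$ is a supermartingale. Hence $\sum_i\E[\Lambda_i'\mid\text{past}]\le2\sum_i\Lambda'_i+2\iota$ with probability $1-e^{-\iota}$. Combining this with \eqref{eq:opt} and \eqref{eq:run}, the sum of $Z^*_J(s_0)$ over the $k$ runs is $O(S^2A\iota^2)$. Since $\kappa$ only decreases, the final $\kappa$ satisfies $Z^*_J(s_0)\lesssim S^2A\iota^2/k$.

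\emph{Step 4: back to the true horizon.} Let $v_0=0$ and $v_h(s)=\min\{1,\max_a[\kappa(s,a)+P_{s,a}v_{h-1}]\}$. Then $\cs\kappa^{P,\pi}\le v_H(s_0)$. The sequence $v_h$ is nondecreasing, so $\sum_h\|v_{h+1}-v_h\|\le S$. The terms of this sum are nonincreasing, so $\|v_{h+1}-v_h\|\le S/(h+1)$. With $H'=\lceil(1-2\zeta)H\rceil$, we get $v_H\le v_{H'}+1/k$.

For $j,h\ge1$ we have $\PP(\tau_j\ge h)=(1-p)\PP(\tau_j\ge h-1)+p\,\PP(\tau_{j-1}\ge h-1)$. Induction on $h$ therefore gives $Z^*_j\ge\PP(\tau_j\ge h)\,v_h$. By \eqref{eq:clock}, $v_H(s_0)\le Z^*_J(s_0)+2/k$. This proves (iii).
\end{proof}

\subsection{Detailed Proof for Theorem \ref{thm:upper}}

\begin{proof}[Proof of Lemma \ref{lem:oracle}]
The support of $\bar P_x$ lies in that of $P_x$ together with $\dagger$. So $r$ and all $c_i$ are bounded for $\bar P$. In particular, $|g_\mu-g_{\mu'}|$ sums to at most $\|\mu-\mu'\|_1$ along every trajectory, and $\|\bar V_h(\mu)-\bar V_h(\mu')\|\le\|\mu-\mu'\|_1$.

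Apply Theorem \ref{thm:period} and Lemma \ref{lem:compress} to $\bar V(\mu^l)$ and $\bar V(\mu^{l-1})$, with $Q=\bar P$. If $D<\sqrt S$, take $W=\bar V$ instead. Taking differences, we obtain a splitting
\[
X^l=f^l+y^l,\qquad \Sm[\Var_{\bar P}y^l]\le4S^{-2}\le4\theta^2\quad\text{for every policy under }\bar P.
\]
The set $\mathcal F=\{f^l_h\}_h$ has $\log|\mathcal F|\lesssim D\log(2S)$, which is at most $\theta S\iota$ for $b_1$ large. It is determined before $\widehat P^l$ is drawn. It stays fixed while $\widehat P^l$ is in use, because changing $\mu^{l-1}$ refreshes level $l$. So, with the stated probability, Lemma \ref{lem:explore} holds for all calls. We work on that event. The rest of the proof is deterministic.

Fix a round. Write $\lambda=\lambda_t$, $g=g_\lambda$, $\mu^{L+1}=\lambda$ and $\ell=L+1$, and define $X^{L+1}$ accordingly. We have
\[
\|\lambda-\mu^l\|_1\le2^{1-l}\ \ (-1\le l\le L+1),\qquad \theta/4<4^{-L}\le\theta,\qquad\alpha\le\theta^2.
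\]
Let $V,\gap$ belong to $(P,g)$ and $\bar V,\bgap$ to $(\bar P,g)$, and put $R=V-\bar V$. The error of the update \eqref{eq:plan} at the true value function is
\begin{align}
e&:=\Big|\sum_{l\le L}(\widehat P^l-\bar P)X^l+(\bar P-P)V\Big|\notag\\
&\le\sum_{l\le L}|(\widehat P^l-P)X^l|+|(\bar P-P)X^{L+1}|+|(\bar P-P)R|.\label{eq:e}
\end{align}

Let $\bar\kappa$ and $\kappa_l$ be the uncertainties of $\bar P$ and $\widehat P^l$, and put $\kappa^*=\frac\theta\alpha(\bar\kappa+\sum_l4^{-l}\kappa_l)$. Lemma \ref{lem:explore}(iii) gives $\cs{\kappa_l}^{P,\pi}\le4^l\alpha^2/\theta$ and $\cs{\bar\kappa}^{P,\pi}\le\alpha^2/\theta$. Every coefficient in $\kappa^*$ is at least $1/4$. By subadditivity and \eqref{eq:transfer}, $\cs{\kappa^*}^{\bar P,\pi}\lesssim\ell\alpha$ for all $\pi$.

From now on, trajectories follow $\bar P$ and a deterministic Markov policy $\pi$. Let $\sigma_\pi$ attain \eqref{eq:stop} for $\kappa^*$, and let $\Sm$ refer to any stopping time $\sigma\le\sigma_\pi$. Then
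\begin{equation}\label{eq:cover}
\PP(\sigma_\pi<H)\lesssim\ell\alpha,\qquad\Sm[\bar\kappa]\lesssim\ell\alpha^2/\theta,\qquad\Sm[\kappa_l]\lesssim\ell4^l\alpha^2/\theta.
\end{equation}
Put $G=\Sm[\gap]+\PP(\sigma<H)$. Steps 1--3 prove that
\begin{equation}\label{eq:offset}
\Sm[e]\le G/2+O(\ell^2\alpha).
\end{equation}

\emph{Step 1: the pilot model.} Let $e'=|(\bar P-P)V|$. Since $\bar PV-V\le|g|+e'$, inequality \eqref{eq:var} gives $\Sm[\Var_{\bar P}V]\le8+4\Sm[e']$. Combining this with \eqref{eq:hel} at $a=\theta/8$ and with \eqref{eq:cover}, we get $\Sm[e']\lesssim\ell\theta$.

We have $\|R_h\|\le2$, $R_0=0$ and
\[
R-\bar PR=(P-\bar P)V+\gap-\bgap.
\]
Telescope this identity along a policy with $\bgap=0$, up to its time $\sigma_\pi$. This shows $-R_H(s_0)\lesssim\ell\theta$. Telescoping it along the given $\pi$ up to $\sigma$ then yields
\begin{equation}\label{eq:bgap}
\Sm[\bgap]\lesssim G+\ell\theta.
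\end{equation}
Next, $\Var_{\bar P}R\le\bar PR^2-R^2+4|R-\bar PR|$, so $\Sm[\Var_{\bar P}R]\lesssim G+\ell\theta$. Use \eqref{eq:hel} with $a=\alpha/\theta\le\sqrt\alpha$ to obtain
\begin{equation}\label{eq:R}
\Sm[|(\bar P-P)R|]\lesssim\sqrt\alpha\,G+\ell\alpha.
\end{equation}

\emph{Step 2: variance of the differences.} Let $\bgap^{\,\mu}$ be the gap for $(\bar P,g_\mu)$. Then
\[
\Sm[\bgap^{\,\mu}]=\bar V_H(\mu)(s_0)-\Sm[g_\mu]-\E\,\bar V_{H-\sigma}(\mu)(s_\sigma),
\]
which is $3$-Lipschitz in $\mu$ for the $\ell_1$ norm. For $0\le l\le L+1$ we have $\|X^l_h\|\le6\cdot2^{-l}$ and
\[
\bar PX^l-X^l\le|g_{\mu^l}-g_{\mu^{l-1}}|+\bgap^{\,\mu^{l-1}}.
\]
By \eqref{eq:var}, \eqref{eq:bgap} and $\theta\lesssim2^{-l}$,
\begin{equation}\label{eq:varX}
\Sm[\Var_{\bar P}X^l]\lesssim4^{-l}(\ell+2^lG).
\end{equation}
For $l=L+1$ the right side is $O(\ell\theta+G)$. So \eqref{eq:R} also holds with $X^{L+1}$ in place of $R$.

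\emph{Step 3: the fresh models.} Let $l\le L$. Apply Lemma \ref{lem:explore}(ii) to $f^l$ and \eqref{eq:hel} to $y^l$. Then pass from $\Var_P$ to $\Var_{\bar P}$ by \eqref{eq:helvar}. This gives
\[
|(\widehat P^l-P)X^l|\lesssim\sqrt{\kappa_l\Sigma_l}+\kappa_l,\qquad\Sigma_l=\theta\Var_{\bar P}X^l+\Var_{\bar P}y^l+\bar\kappa.
\]
By \eqref{eq:cover}, \eqref{eq:varX} and $\theta\le4\cdot4^{-l}$, we have $\Sm[\Sigma_l]\lesssim\theta4^{-l}(\ell+2^lG)$. Use $\sqrt{\kappa_l\Sigma_l}\le a\Sigma_l+\kappa_l/a$ with $a=4^l\alpha/\theta\le4$. Then
\[
\Sm[|(\widehat P^l-P)X^l|]\lesssim\ell\alpha+2^l\alpha G.
\]
Since $2^L\alpha\le2\sqrt\alpha$, summing the terms of \eqref{eq:e} gives $\Sm[e]\lesssim\sqrt\alpha\,G+\ell^2\alpha$. For $b_2$ small, this is \eqref{eq:offset}.

\emph{Step 4: the greedy policy.} Let $Y=\tilde V-V$, which takes values in $[-3,2]$. At every pair,
\[
\big|\tilde Q-(V-\gap)-\bar PY\big|=e.
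\]
Along a policy $\pi^*$ with $\gap=0$, the negative part of $Y$ satisfies $Y_-\le\min\{3,e+\bar PY_-\}$. Apply \eqref{eq:stop}, \eqref{eq:cover} and \eqref{eq:offset} with $\sigma=\sigma_{\pi^*}$. We obtain
\[
-Y_H(s_0)\le3\cs e^{\bar P,\pi^*}\lesssim\ell^2\alpha.
\]
Now take $\pi=\pi_t$. Let $\sigma$ be the minimum of $\sigma_\pi$ and the first time at which $\max_a\tilde Q<-2$. Before $\sigma$, we have $Y\le e-\gap+\bar PY$. At $\sigma$, we have $Y=0$ if $\sigma=H$, $Y\le-1$ if $\sigma<\sigma_\pi$, and $Y\le2$ otherwise. Therefore
\[
Y_H(s_0)\le\Sm[e]-G+3\PP(\sigma_\pi<H)\le-G/2+O(\ell^2\alpha).
\]
The last two displays give $\cs\gap^{\bar P,\pi}\le G\lesssim\ell^2\alpha$. By \eqref{eq:transfer} and $\bar\kappa\le\kappa^*$, also $\cs\gap^{P,\pi}\lesssim\ell^2\alpha$.

The true suboptimality $\Delta_h$ of $\pi$ satisfies $\Delta_h=\gap_h+P\Delta_{h-1}$ and $\Delta_h\le2$. By induction, $\Delta_H(s_0)\le2\cs\gap^{P,\pi}$. Since $\ell\lesssim\log(4S)$, this is at most $\eta$ for $b_2$ small.
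\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:move}]
Let $u(\pi)=(V^\pi-v,\bar C_1-C_1^\pi,\dots,\bar C_N-C_N^\pi)$ and $\Phi(\lambda)=\max_\pi\lambda\cdot u(\pi)$. Let $\Phi^*$ be the minimum of $\Phi$ over the simplex. Since $\|\hat u_t\|_\infty\le1$, Hoeffding's lemma gives, for every $\lambda$ in the simplex,
\begin{equation}\label{eq:hedge}
\KL(\lambda\|\lambda_{t+1})-\KL(\lambda\|\lambda_t)\le\eta(\lambda-\lambda_t)\cdot\hat u_t+\eta^2/2.
\end{equation}
The vector $\hat u_t$ has conditional mean $u(\pi_t)$. For $b_1$ large, Lemma \ref{lem:oracle} fails with probability at most $\eta/4$. So $\E[\lambda_t\cdot\hat u_t]\ge\E\Phi(\lambda_t)-\frac32\eta$. Put $\phi_t=\E\Phi(\lambda_t)-\Phi^*\ge0$. For $s<t$ and any $\lambda$ determined at the start of round $s$,
\begin{equation}\label{eq:window}
\E\KL(\lambda\|\lambda_t)\le\E\KL(\lambda\|\lambda_s)+\eta\sum_{i=s}^{t-1}\big(\E\Phi(\lambda)-\Phi^*-\phi_i+2\eta\big).
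\end{equation}

We bound $\phi_s$ by the suffix-averaging argument of \cite{shamir}. Let $a_m$ be the average of $\phi_{s-m},\dots,\phi_s$. Taking a minimizer of $\Phi$ in \eqref{eq:window} gives $a_s\le\log(N+1)/(\eta(s+1))+2\eta$. Taking $\lambda=\lambda_{s-m}$ gives $a_m\le\phi_{s-m}+2\eta$. Hence $ma_{m-1}=(m+1)a_m-\phi_{s-m}\le ma_m+2\eta$. Since $\log T\lesssim\iota$,
\[
\phi_s=a_0\lesssim\frac\iota{\eta(s+1)}+\eta\iota.
\]
By Pinsker's inequality and \eqref{eq:window} with $\lambda=\lambda_s$,
\[
\E\|\lambda_t-\lambda_s\|_1^2\lesssim\iota\,(t-s)\Big(\frac1{s+1}+\eta^2\Big).
\]
Let $\Xi$ be the sum of $\|\lambda_t-\lambda_s\|_1^2$ over all dyadic intervals $[s,t]\subseteq[0,T]$. For each length, the interval starting at $0$ contributes at most $4$. The others contribute $O(\iota^2)$ in expectation, because $\eta^2T\lesssim\iota$. So $\E\Xi\lesssim\iota^3$.

Every integer interval is a concatenation of $O(\iota)$ dyadic ones. By Cauchy--Schwarz, the squared displacements over any family of non-overlapping intervals sum to $O(\iota\Xi)$. A refresh triggered at level $l$ at a time $t>0$ uses $O(4^{-l}k_0)\lesssim k_0\|\lambda_t-\mu^l\|_1^2$ episodes. Here $\mu^l$ is the iterate at the previous refresh of level $l$, so for fixed $l$ these intervals do not overlap. The expected total is $O(k_0+T+(L+1)\iota k_0\E\Xi)=O(\iota^5k_0)$.
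\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Consider one attempt at Game$(v)$, run to completion. By Azuma's inequality, except with probability $2(N+2)e^{-\iota}$, the time averages of $\hat u_t(i)-u(\pi_t)(i)$ and of $\lambda_t\cdot(\hat u_t-u(\pi_t))$ are all at most $\eta$ in absolute value. Assume this and the conclusion of Lemma \ref{lem:oracle}. Summing \eqref{eq:hedge} for a vertex of the simplex gives
\[
\min_i\frac1T\sum_t\hat u_t(i)\ge\frac1T\sum_t\lambda_t\cdot\hat u_t-\eta\ge\Phi^*-3\eta.
\]
If $v\le V^*$, an optimal policy of \eqref{eq:cmdp} shows that $\Phi^*\ge0$, so $v$ is accepted. If $v$ is accepted, every coordinate of $u$ at the mixture is at least $-4\eta$.

The bisection therefore keeps an accepted lower end and an upper end that is at least $V^*$. Its output has value at least $V^*-5\eta$ and violates each constraint by at most $4\eta$. So it is an $\epsilon$-solution.

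By Markov's inequality, an attempt exceeds its budget with probability at most $1/2$. There are $O(\iota)$ calls and $O(\iota^2)$ attempts. For $b_1$ large, all failure probabilities together are at most $\delta$, and the condition $\iota\ge\log(4SAk_0)$ of Lemma \ref{lem:explore} holds. The number of episodes is $O(\iota^7k_0)$, and $k_0\lesssim\iota^2(SAD/\alpha^2+S^2A/\alpha^{3/2})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:free}]
The value of $D$ was used only to bound $\log|\mathcal F|$ and to ensure $\theta\in[1/S,1]$. In case (a), $\bar V_1(\mu)\ge0$. So $\bar V_h(\mu)$ is nondecreasing in $h$, and $\sum_h\|\bar V_h(\mu)-\bar V_{h-1}(\mu)\|\le S$. In case (b), each term of this sum is at most $\|\bar V_1(\mu)\|\le1/H$. In both cases Lemma \ref{lem:compress} applies with $q=1$ and $\Gamma=S$, and gives $\log|\mathcal F|\lesssim\log(2S)$.
\end{proof}

\subsection{Detailed Proof for Theorem \ref{thm:lower}}

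\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: parameters.} Let $d_0\ge1$ be the largest integer such that the first $d_0$ primes have sum at most $S/4$ and product at most $H/4$. Chebyshev's bound $p_i\lesssim i\log(2i)$ gives $d_0\gtrsim D/\log S$. For an integer $d$, let $k(d)$ be the least even $k$ with $10^k\ge100d$. Put $d=d_0$ if $d_0\ge2k(d_0)^4\log(200SA)$, and $d=1$ otherwise. With $k=k(d)$, in both cases
\begin{equation}\label{eq:d}
d/k^4\gtrsim D/\log^6(SA).
\end{equation}
Use all remaining states as contexts, so that $m\ge S/2$. Let $\beta=50k^2\epsilon$, which is at most $1/2$ for $b$ small, and let $n=d/(100\beta^2)$. We show that $K>m(A-1)n/10$. With \eqref{eq:d}, this proves the theorem.

\emph{Step 2: what a solution must do.} Let $y_{j,a}=\frac1d\sum_i|z_{j,a,i}|$. For any policy, $V^\pi-C_1^\pi$ is the probability of cashing at time $H-1$. If the agent leaves its context at time $t$ and enters cycle $i$ at position $o\in\{0,1\}$, this requires
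\[
o+H-2-t\equiv0\pmod{p_i}.
\]
At most one value of $o$ qualifies. So after leaving context $j$ by action $a$, the probability is at most $(1+\beta y_{j,a})/2$. By the Chinese remainder theorem, some $t\in[1,\prod_ip_i]$ puts the likelier position of every cycle in phase, and attains this bound. Thus
\[
\rho^*:=\max_\pi(V^\pi-C_1^\pi)=\frac12+\frac\beta{2m}\sum_j\max_ay_{j,a}\le\frac34.
\]
Under this policy the agent is out of phase with probability at least $1/4$. It knows this on entering the cycle, and it reaches position $0$ by time $H/2$. By cashing early with a suitable probability, it gains reward $1/4$ at cost $1/4$. Hence $V^*\ge\rho^*+1/4$, and every $\epsilon$-solution satisfies
\begin{equation}\label{eq:need}
V^\pi-C_1^\pi\ge\rho^*-2\epsilon.
\end{equation}

\emph{Step 3: the prior.} Let $I$ be binomial with parameters $(k,1/2)$. Consider the two laws of $z=(2I-k)/k$ given that $I$ is even and given that $I$ is odd. The $k$-th difference of a polynomial of degree below $k$ vanishes, so these laws have the same moments of order below $k$. The second difference of $i\mapsto|i-k/2|$ equals $2$ at $k/2$ and $0$ elsewhere. Therefore their values of $\E|z|$ differ by
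\[
\frac4{k2^k}\Big|\sum_i(-1)^i\binom ki\Big|i-\frac k2\Big|\Big|=\frac2k\,2^{-(k-2)}\binom{k-2}{k/2-1}\ge\frac2{k^2}.
\]
Call the law with the larger value $\nu_1$, and the other $\nu_0$.

Independently for each context $j$, choose $a_j^*$ uniformly from $\{1,\dots,A-1\}$. Draw all $z_{j,a,i}$ independently, from $\nu_1$ if $a=a_j^*$ and from $\nu_0$ otherwise. With probability at least $0.99$,
\begin{equation}\label{eq:sep}
y_{j,a}\le y_{j,a_j^*}-1/k^2\qquad\text{for all $j$ and all }a\notin\{0,a_j^*\}.
\end{equation}
If $d\ge2k^4\log(200SA)$, this follows from Hoeffding's inequality at deviation $1/(2k^2)$ and a union bound. If $d=1$, then $k=2$ and $|z|$ is constant under each law, so \eqref{eq:sep} always holds.

Let $\mathrm{Err}$ be the average over $j$ of the probability that the output policy, in context $j$, does not leave by $a_j^*$. Under \eqref{eq:need} and \eqref{eq:sep}, we have $\beta\,\mathrm{Err}/(2k^2)\le2\epsilon$. That is, $\mathrm{Err}\le0.08$.

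\emph{Step 4: $n$ samples do not identify an action.} Compare the laws of the first $\lfloor n\rfloor$ samples of one pair when its parameters are drawn from $\nu_0$ and from $\nu_1$. The cycle indices have the same law in both cases. Condition on them, and let $n_i$ be the number of samples in cycle $i$. Code the entry positions in that cycle as signs $\varsigma_1,\dots,\varsigma_{n_i}$. Their density with respect to the uniform law is
\[
\E_\nu\prod_{u}(1+\beta z\varsigma_u)=\sum_{U\subseteq\{1,\dots,n_i\}}\beta^{|U|}\,\E_\nu[z^{|U|}]\prod_{u\in U}\varsigma_u.
\]
The terms with $|U|<k$ agree for the two laws. By Cauchy--Schwarz and Parseval's identity, the total variation distance is at most $(\sum_{l\ge k}\binom{n_i}l\beta^{2l})^{1/2}$. Also $\E\binom{n_i}l\le(n/d)^l/l!$. Different cycles are conditionally independent. So by Jensen's inequality, the full distance is at most
\[
d\Big(\sum_{l\ge k}\frac{100^{-l}}{l!}\Big)^{1/2}\le d\,10^{-k}\le0.01.
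\]

\emph{Step 5: adaptive learners.} Suppose $K\le m(A-1)n/10$, and fix $j$. Let $\PP_a$ be the joint law of the instance and the interaction given $a_j^*=a$. Let $\PP_0$ be the law in which all actions of context $j$ use $\nu_0$.

Let $K_a$ be the number of plays of $(j,a)$. Let $\hat a$ be a sample of the action by which the output policy leaves context $j$, with $\hat a=0$ if it never leaves. Drawing $\hat a$ involves no unknown transition. The event $\{\hat a\ne a,\ K_a\le n\}$ depends on the pair $(j,a)$ only through its first $\lfloor n\rfloor$ samples. All other randomness is independent of these samples and has the same law under $\PP_a$ and $\PP_0$. By Step 4,
\[
\PP_a(\hat a\ne a)\ge1-\PP_0(\hat a=a)-\E_0[K_a]/n-0.01.
\]
An episode enters context $j$ with probability $1/m$ and leaves it at most once, so $\sum_{a\ge1}\E_0K_a\le K/m$. Averaging over the $A-1\ge2$ actions and over $j$ gives
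\[
\E\,\mathrm{Err}\ge1-0.5-0.1-0.01=0.39.
\]
Hence $\PP(\mathrm{Err}>0.08)\ge0.31$. By Step 3, inequality \eqref{eq:need} fails with probability at least $0.3$ under the prior. It then fails with probability at least $0.3$ on some fixed instance, which contradicts the hypothesis.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:signed}]
For the upper bound, write the signed reward as $g=r-c_1$ with $r=g_+$ and $c_1=g_-$. In the first round of Game, $g_{\lambda_0}=g/2$. By Lemma \ref{lem:oracle}, the policy $\pi_0$ is $2\eta$-optimal for $g$, and it is found from $O(k_0)$ episodes. For the lower bound, give the instances of Section \ref{sec:lower} the reward $(r-c_1)/2$. An $\epsilon$-optimal policy then satisfies \eqref{eq:need}, which is the only property of a solution used in Steps 3--5.
\end{proof}

\end{document}
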